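\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3.4cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand*{\eps}{\varepsilon}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\tr}{\mathrm{tr}}
\newcommand*{\ii}{\mathrm{i}}
\newcommand*{\cM}{\mathcal{M}}
\newcommand*{\Hsh}{H_{\mathrm{Sh}}}
\newcommand*{\ket}[1]{\lvert #1\rangle}
\newcommand*{\bra}[1]{\langle #1\rvert}
\newcommand*{\proj}[1]{\lvert #1\rangle\langle #1\rvert}
\newcommand*{\freq}[1]{\mathsf{freq}(#1)}

\begin{document}

\title{Entropy accumulation with a parallel witness, and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

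\begin{abstract}
How much of an experiment has to be sequential for entropy to accumulate? We consider a finite-dimensional quantum source with memory that turns fresh random inputs into classical outputs, one round at a time. It is tested against a second, isolated device, the witness, which receives all its inputs at once and whose answers are not published. We show that the smooth min-entropy of the source's outputs still grows at the single-round von Neumann rate, with a correction of order $\sqrt n$. Two examples show how far this can be taken. First, the statistical part of the correction is $\sqrt2$ times Hoeffding's bound for independent rounds, and this constant cannot in general be lowered. Second, the entropy of the witness's own answers can be an arbitrarily small fraction of its single-round value. As an application, device-independent key distribution based on the CHSH game keeps its asymptotic rate when only Alice's device is sequential.
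\end{abstract}

\section{Introduction}

The number of secret bits that can be extracted from a string $A_1^n=A_1\cdots A_n$ is measured by its smooth min-entropy, conditioned on what an adversary knows. The \emph{entropy accumulation theorem} of Dupuis, Fawzi and Renner~\cite{DFR} bounds this quantity for a process that runs in $n$ consecutive rounds. Round $i$ produces an output $A_i$, side information $B_i$, and a test result $X_i$ that is determined by $A_iB_i$. Under a Markov condition, the theorem asserts that
\begin{equation}\label{eq:intro}
 H_{\min}^\eps(A_1^n|B_1^nE)_{\rho_{|\Omega}}\geqslant nh-O(\sqrt n)\ .
\end{equation}
Here $E$ is the adversary's quantum system, $\Omega$ is the event that the statistics of $X_1^n$ are accepted, and $h$ is the least von Neumann entropy of a single round with such statistics.

In the main applications, the test results come from two devices with different roles. One of them, which we call the \emph{source}, generates the raw key. The other, which we call the \emph{witness}, supplies the answers against which the source is tested. To fit the theorem, both must be sequential: each has to answer its $i$th input before it sees the next. This applies to the one-sided device-independent security proof in~\cite[Section~5.1]{DFR} as well as to the fully device-independent one in~\cite{ARV}. It excludes, for instance, a receiver who stores his qubits and then hands all his basis choices to an untrusted quantum computer.

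In this work, we determine what remains of~\eqref{eq:intro} when the witness is \emph{parallel}, i.e., obtains its answers $Y_1^n$ from one arbitrary measurement that depends on all its inputs. We assume that systems are finite-dimensional, that $A_i$ is classical, and that $B_i$ consists of fresh random inputs. The devices do not communicate, and $Y_1^n$ is not given to the adversary. Our main result (Theorem~\ref{thm:main}) is that
\begin{equation}\label{eq:intromain}
 H_{\min}^\eps(A_1^n|B_1^nE)_{\rho_{|\Omega}}\geqslant nh-\Bigl(\sqrt{\ln2}\,\Delta+5\log(1+2d_A)\Bigr)\sqrt{nL}
\end{equation}
whenever $L=\log\frac{2}{\eps^2\rho[\Omega]}$ is at most $n$. In this bound, $h$ is the single-round entropy of the source's output, as certified by an affine tradeoff function whose values span an interval of length $\Delta$, and $d_A$ is the size of the output alphabet.

Two examples mark the limits of this statement.
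\begin{enumerate}
\item The constant $\sqrt{\ln2}$ is optimal (Theorem~\ref{thm:const}). For independent rounds, Hoeffding's inequality would give $\sqrt{(\ln2)/2}$. The reason for the difference is that a parallel witness can halve the exponent of the probability of passing a test. It can do no more than this (Corollary~\ref{cor:games}).
\item The answers $Y_1^n$ cannot be counted towards the entropy, although~\cite{DFR} permits this for a sequential witness. There are tests that certify almost one bit in a single round, but which a parallel witness passes with an entropy rate close to zero (Theorem~\ref{thm:answers}).
\end{enumerate}

The refinements of~\eqref{eq:intro} in~\cite{DF,MFSR,AHT,WBF} keep the tests inside the sequential process. A parallel witness was studied by Tomamichel \emph{et al.}~\cite{TFKW} in the special case where the source performs trusted BB84 measurements. Their analysis tolerates $1.5\%$ noise, and Beigi and Tomamichel~\cite{BT} recently obtained the usual BB84 rate, with its threshold of $11\%$. That rate is a special case of~\eqref{eq:intromain}, which applies to all tests and also to untrusted sources with memory. When both devices are parallel, positive key rates have been proved for particular protocols~\cite{JMS,Vidick,MD}, but they are far below the sequential ones. To our knowledge, the single-round rate had not been established with a parallel witness either for general tests or for an untrusted source.

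The difficulty is that the result $X_i$ depends on inputs of later rounds. Conditioning on past results therefore biases the next input, and the remaining process is no longer a valid single round. Our proof does not condition the state. It starts from the witness's final measurement and an operator describing the adversary's guess, and carries fractional powers of both backwards through the rounds. The exponents add up to less than one, and what is left over absorbs the bias.

Several ingredients are borrowed. Exponential weights on test results appear in~\cite{DFR,ZFK,AHT}, and partial sums of a player's measurement operators are standard in parallel repetition~\cite{BVY}. We use complex interpolation in the manner of~\cite{Beigi,SBT}. The first example adapts a strategy of Feige~\cite{Feige}. The second combines the randomness of weakly entangled states~\cite{AMP} with the idea of measurement compression~\cite{Winter}.

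\paragraph{Paper organisation:} Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:chain} proves a chain rule for one round, from which Section~\ref{sec:main} derives~\eqref{eq:intromain}. The two examples are in Section~\ref{sec:limits}. Section~\ref{sec:app} contains applications, and Section~\ref{sec:concl} some open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Hilbert spaces are finite-dimensional, alphabets are finite, and $\log$ is to base $2$. We write $\|\cdot\|_p$ for the Schatten norm and $\Hsh$ for the binary entropy. Powers of a positive semidefinite operator are taken on its support. The empirical distribution of a string $x_1^n$ is $\freq{x_1^n}$, and $\delta_x$ is the point mass at $x$. For an event $\Omega$ on the classical registers of a state $\rho$, we denote its probability by $\rho[\Omega]$ and the normalised conditional state by $\rho_{|\Omega}$.

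\subsection{Background on operator inequalities}

For $0\leqslant\kappa\leqslant1$ the function $x\mapsto x^\kappa$ is operator concave. By the operator Jensen inequality, a POVM $\{P_y\}$ and numbers $c_y>0$ thus satisfy
\begin{equation}\label{eq:jensen}
 \sum_y c_y^\kappa P_y\leqslant\Bigl(\sum_y c_yP_y\Bigr)^\kappa\ .
\end{equation}
We also need the following two known results.

\begin{lemma}[Lieb's concavity theorem, in Ando's form~\cite{Ando}]\label{lem:lieb}
For $p\in[0,1]$, the map $(S,T)\mapsto S^p\otimes T^{1-p}$ is jointly concave on positive definite operators, with respect to the operator order.
\end{lemma}

\begin{lemma}[Three-lines theorem, see~{\cite[Theorem~2]{Beigi}}]\label{lem:three}
Let $G$ be a matrix-valued function that is bounded and continuous on the strip $0\leqslant\mathrm{Re}\,s\leqslant1$ and holomorphic in its interior. Let $p_0,p_1\in[1,\infty]$, $\theta\in(0,1)$ and $\frac1p=\frac{1-\theta}{p_0}+\frac\theta{p_1}$. Then
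\[
 \|G(\theta)\|_p\leqslant\Bigl(\sup_{\tau\in\mathbb R}\|G(\ii\tau)\|_{p_0}\Bigr)^{1-\theta}\Bigl(\sup_{\tau\in\mathbb R}\|G(1+\ii\tau)\|_{p_1}\Bigr)^{\theta}\ .
\]
\end{lemma}

We apply this only to products of powers of fixed positive operators, with exponents affine in $s$. Such functions satisfy the hypotheses.

\subsection{Entropic quantities}

We use the definitions of~\cite{DFR}. The smooth min-entropy $H_{\min}^\eps(A|C)_\rho$ is the largest $k$ such that $\tilde\rho_{AC}\leqslant2^{-k}\,\id_A\otimes\sigma_C$ for a state $\sigma_C$ and a subnormalised state $\tilde\rho$ within purified distance $\eps$ of $\rho$. For $\alpha>1$ and $\alpha'=\frac{\alpha-1}{\alpha}$, the sandwiched R\'enyi entropy is
\[
 H_\alpha(A|C)_\rho=-\frac1{\alpha'}\log\bigl\|\rho_C^{-\alpha'/2}\rho_{AC}^{1/2}\bigr\|_{2\alpha}^2\ .
\]
If $A$ is classical with $d_A\geqslant2$ values, then for all $\alpha>1$
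\begin{equation}\label{eq:cont}
 H_\alpha(A|C)_\rho\geqslant H(A|C)_\rho-(\alpha-1)\ell^2\ ,\qquad\text{where }\ell=\log(1+2d_A)\ .
\end{equation}
For $\alpha<1+1/\ell$ this is~\cite[Lemma~B.9]{DFR}. For all other $\alpha$, the right hand side is negative and the left hand side is not.

For the examples we need an upper bound. Suppose that $\rho_{AC}$ is classical and that $A$ takes at most $N$ values for each value of $C$. If $\Pi$ projects onto the support of $\rho$, then any $\tilde\rho$ as above satisfies $1-\eps^2\leqslant\tr[\Pi\tilde\rho]\leqslant2^{-k}N$. Hence
\begin{equation}\label{eq:support}
 H_{\min}^\eps(A|C)_\rho\leqslant\log N+\log\frac1{1-\eps^2}\ .
\end{equation}

Our lower bounds rest on the next lemma. Its hypothesis is a bound on a measured R\'enyi entropy in the variational form of~\cite{BFT}, and similar estimates appear in~\cite{RLD}.

\begin{lemma}\label{lem:smooth}
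Let $\rho_{ABE}$ be classical on $A$ and $B$, and let $\beta,\eps\in(0,1)$. Suppose that $\tr[\rho\,T^\beta]\leqslant2^{-\beta k}$ for all $T\geqslant0$ that are classical on $A$ and $B$ and satisfy $\tr_AT\leqslant\id_{BE}$. Then
\[
 H_{\min}^\eps(A|BE)_\rho\geqslant k-\frac{1-\beta}\beta\log\frac2{\eps^2}\ .
\]
\end{lemma}

\begin{proof}
Let $c=2^{-\beta k}$. For $T\geqslant0$ classical on $AB$ and a state $\sigma_{BE}$ classical on $B$, put
\[
 J(T,\sigma)=\tr[\rho\,T^\beta]-c\beta\,\tr[T(\id_A\otimes\sigma)]\ .
\]
With $m=\|\tr_AT\|_\infty$, the hypothesis gives $\min_\sigma J(T,\sigma)\leqslant c(m^\beta-\beta m)\leqslant c(1-\beta)$. The function $J$ is continuous, concave in $T$ and affine in $\sigma$, and $\sigma$ ranges over a compact convex set. By Sion's minimax theorem, one $\sigma$ satisfies $J(T,\sigma)\leqslant c(1-\beta)$ for all $T$.

Let $\mu=2^{-k}(2/\eps^2)^{(1-\beta)/\beta}$. Let $\Lambda$ be the positive part of $\rho-\mu\,\id\otimes\sigma$, let $\Pi$ project onto its support, and put $r=\tr[\rho\Pi]$. Then $\tr\Lambda\leqslant r$ and $\tr[\Pi(\id\otimes\sigma)]\leqslant r/\mu$. If $r>0$, the choice $T=(\mu/r)\Pi$ yields $r^{1-\beta}\mu^\beta\leqslant c$, that is, $r\leqslant\eps^2/2$. By~\cite[Lemma~6.1]{Tom}, there is a subnormalised $\tilde\rho\leqslant\mu\,\id\otimes\sigma$ within purified distance $\sqrt{2\,\tr\Lambda}\leqslant\eps$ of $\rho$.
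\end{proof}

\section{Chain rule for a source and a witness}\label{sec:chain}

We first describe a single round. An input $b$ is drawn from a distribution $\pi$. The source measures a system $R$ with a POVM $\{F_{a|b}\}_a$. The witness sees the part $z=\zeta(b)$ of the input, where $\zeta$ is a fixed function, and gives an answer $y$. We let $\Sigma$ be the set of states $\nu_{ABYE}=\sum_{a,b,y}\proj{a,b,y}\otimes\nu_{aby}$ with
\begin{equation}\label{eq:Sigma}
 \nu_{aby}=\pi(b)\,\tr_{RW}\bigl[(F_{a|b}\otimes P_{y|\zeta(b)}\otimes\id_E)\,\omega_{RWE}\bigr]\ ,
\end{equation}
where the systems $W$ and $E$, the state $\omega$, and the POVMs $\{P_{y|z}\}_y$ on $W$ are arbitrary. For $\lambda\in[0,\frac12)$ and weights $w(a,b,y)>0$, we define
\begin{equation}\label{eq:Gamma}
 \Gamma_\lambda(\nu,w)=\sup_{\{T_{ab}\}}\ \sum_{a,b,y}w(a,b,y)\,\tr\bigl[\nu_{aby}\,T_b^{-\lambda}T_{ab}^{2\lambda}T_b^{-\lambda}\bigr]\ ,
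\end{equation}
where the $T_{ab}$ are positive definite operators on $E$ and $T_b=\sum_aT_{ab}$. Note that $\Gamma_0(\nu,w)$ is the expectation of $w$. Throughout, we use the exponents
\begin{equation}\label{eq:exponents}
 \kappa=\frac1{2(1+\lambda)}\qquad\text{and}\qquad\beta=2\lambda\kappa=\frac\lambda{1+\lambda}\ ,
\end{equation}
which satisfy $2\kappa+\beta=1$.

\begin{theorem}\label{thm:chain}
Let $S_{zy}\geqslant0$ be operators on $W$ such that each $S_z=\sum_yS_{zy}$ is positive definite, and let $T_{ab}$ be positive definite operators on $E$. Put
\[
 \hat S_{ab}=\sum_yw(a,b,y)S_{\zeta(b)y}\ ,\qquad S=\sum_b\pi(b)S_{\zeta(b)}\ ,\qquad T=\sum_{a,b}\pi(b)T_{ab}\ .
\]
Then, with $v=\sup_{\nu\in\Sigma}\Gamma_\lambda(\nu,w)$,
\begin{equation}\label{eq:chain}
 \sum_{a,b}\pi(b)\,F_{a|b}\otimes\hat S_{ab}^{\,\kappa}\otimes T_{ab}^\beta\ \leqslant\ v^\kappa\;\id_R\otimes S^\kappa\otimes T^\beta\ .
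\end{equation}
\end{theorem}

It is essential that $S_z$ may depend on $z$. This dependence is the bias mentioned in the introduction.

\begin{proof}
Let $p=\kappa/(1-\kappa)$ and $q=\beta/(1-\kappa)$, so that $p+q=1$. Writing $z=\zeta(b)$ and $T_b=\sum_aT_{ab}$, define for complex $s$
\begin{align*}
 K_{ab}(s)&=\hat S_{ab}^{\,s/2}\;S_z^{\,p(1-s)/2-s/2}\;S^{-p(1-s)/2}\ ,\\
 N_{ab}(s)&=T_{ab}^{\lambda s}\;T_b^{\,q(1-s)/2-\lambda s}\;T^{-q(1-s)/2}\ .
\end{align*}
Fix a unit vector $\ket\phi$ on $RWE$ and consider the vector
\[
 G(s)=\bigoplus_{a,b}\sqrt{\pi(b)}\,\bigl(F_{a|b}^{1/2}\otimes K_{ab}(s)\otimes N_{ab}(s)\bigr)\ket\phi\ .
\]
At $s=\kappa$ the exponents of $S_z$ and $T_b$ vanish, so $K_{ab}(\kappa)=\hat S_{ab}^{\kappa/2}S^{-\kappa/2}$ and $N_{ab}(\kappa)=T_{ab}^{\beta/2}T^{-\beta/2}$. The claim~\eqref{eq:chain} is therefore equivalent to $\|G(\kappa)\|^2\leqslant v^\kappa$ for all $\ket\phi$. We bound $G$ on the two boundary lines, writing
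\[
 \ket{\phi_s}=\bigl(\id_R\otimes S^{-p(1-s)/2}\otimes T^{-q(1-s)/2}\bigr)\ket\phi\ .
\]

Let $\mathrm{Re}\,s=0$. The leftmost factors of $K_{ab}(s)$ and $N_{ab}(s)$ are then unitary and do not affect the norm. Using $\sum_aF_{a|b}=\id$ and then Lemma~\ref{lem:lieb}, we find
\[
 \|G(s)\|^2=\sum_b\pi(b)\,\bra{\phi_s}\id\otimes S_{\zeta(b)}^p\otimes T_b^q\ket{\phi_s}\leqslant\bra{\phi_s}\id\otimes S^p\otimes T^q\ket{\phi_s}=1\ .
\]

Let now $\mathrm{Re}\,s=1$. Then $\ket{\phi_s}$ is a unit vector. The middle factors of $K_{ab}(s)$ and $N_{ab}(s)$ are $S_z^{-1/2}U_z$ and $T_b^{-\lambda}U'_b$, where the unitaries $U_z$ and $U'_b$ are imaginary powers of $S_z$ and $T_b$. Set
\[
 P_{y|z}=U_z^\dagger S_z^{-1/2}S_{zy}S_z^{-1/2}U_z\qquad\text{and}\qquad\tilde T_{ab}=U_b'^{\,\dagger}\,T_{ab}\,U'_b\ .
\]
For each $z$ the operators $P_{y|z}$ form a POVM, and $\sum_a\tilde T_{ab}=T_b$. Expanding $\hat S_{ab}$ gives
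\[
 \|G(s)\|^2=\sum_{a,b,y}\pi(b)\,w(a,b,y)\,\bra{\phi_s}F_{a|b}\otimes P_{y|\zeta(b)}\otimes T_b^{-\lambda}\tilde T_{ab}^{2\lambda}T_b^{-\lambda}\ket{\phi_s}\ .
\]
This is one of the sums in~\eqref{eq:Gamma}, for the state $\nu\in\Sigma$ given by $\omega=\proj{\phi_s}$ and $\{P_{y|z}\}$. Hence it is at most $v$. Lemma~\ref{lem:three} with $p_0=p_1=2$ and $\theta=\kappa$ completes the proof.
\end{proof}

The quantity $\Gamma_\lambda$ splits into a statistical and an entropic factor.

\begin{lemma}\label{lem:split}
Let $0<2\lambda<\theta<1$ and $\alpha=(1-2\lambda/\theta)^{-1}$. Then
\[
 \Gamma_\lambda(\nu,w)\leqslant\Bigl(\mathbb E_\nu\bigl[w^{1/(1-\theta)}\bigr]\Bigr)^{1-\theta}\,2^{-2\lambda H_\alpha(A|BE)_\nu}\ .
\]
\end{lemma}

\begin{proof}
Put $\eta=\lambda/\theta$, so that $\alpha'=2\eta$. Given operators $T_{ab}$, consider
\[
 G(s)=\bigoplus_{a,b,y}w(a,b,y)^{\frac{1-s}{2(1-\theta)}}\;T_{ab}^{\eta s}\,T_b^{-\eta s}\,\nu_{aby}^{1/2}\ .
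\]
Then $\|G(\theta)\|_2^2$ is the sum in~\eqref{eq:Gamma}. For $\mathrm{Re}\,s=0$ we have $\|G(s)\|_2^2=\mathbb E_\nu[w^{1/(1-\theta)}]$. For $\mathrm{Re}\,s=1$ we have $\|G(s)\|_2^2\leqslant\Gamma_\eta(\nu,1)$, after conjugating $T_{ab}$ by an imaginary power of $T_b$ as in the preceding proof. By Lemma~\ref{lem:three}, it remains to show that
\begin{equation}\label{eq:unweighted}
 \Gamma_\eta(\nu,1)\leqslant2^{-2\eta H_\alpha(A|BE)_\nu}\ .
\end{equation}
Let $T_{ABE}=\sum_{a,b}\proj{a,b}\otimes T_{ab}$ and $T_{BE}=\tr_AT_{ABE}$. Since $\eta+\frac1{2\alpha}=\frac12$, H\"older's inequality bounds the sum defining $\Gamma_\eta(\nu,1)$ by
\[
 \bigl\|T_{ABE}^\eta T_{BE}^{-\eta}\nu_{ABE}^{1/2}\bigr\|_2^2\leqslant\bigl\|T_{ABE}^\eta T_{BE}^{-\eta}\nu_{BE}^\eta\bigr\|_{1/\eta}^2\;\bigl\|\nu_{BE}^{-\eta}\nu_{ABE}^{1/2}\bigr\|_{2\alpha}^2\ .
\]
The second factor is the right hand side of~\eqref{eq:unweighted}. For the first, note that $T_{ABE}^{s/2}T_{BE}^{-s/2}\nu_{BE}^{s/2}$ has operator norm at most $1$ if $\mathrm{Re}\,s=0$. If $\mathrm{Re}\,s=1$, taking the trace over $A$ first shows that its squared $2$-norm is $\tr\,\nu_{BE}=1$. By Lemma~\ref{lem:three} at the point $s=2\eta$, the first factor is at most $1$.
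\end{proof}

\section{Entropy accumulation with a parallel witness}\label{sec:main}

We now consider $n$ rounds, starting from an arbitrary state $\rho^0_{R_0WE}$ of the source, the witness and the adversary.
\begin{enumerate}
\item The inputs $B_i$ are drawn from distributions $\pi_i$, independently of each other and of $\rho^0$.
\item For $i=1,\dots,n$, given $B_i=b$, the source applies an instrument $\{\cM_i^{a|b}\}_a$ from $R_{i-1}$ to $R_i$. Its outcome is $A_i$.
\item The witness receives the whole string $Z_1^n$, where $Z_i=\zeta(B_i)$. It measures $W$ with an arbitrary POVM $\{P_{y_1^n|z_1^n}\}_{y_1^n}$ and answers $Y_1^n$.
\item The test results are $X_i=t_i(A_i,B_i,Y_i)$, for fixed functions $t_i$.
\end{enumerate}
We denote the final state by $\rho$. Let $\Sigma_i$ be the set defined by~\eqref{eq:Sigma} for $\pi=\pi_i$ and $F_{a|b}=(\cM_i^{a|b})^\dagger(\id)$. For $\nu\in\Sigma_i$, let $\nu_X$ be the distribution of $t_i(A,B,Y)$.

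\begin{definition}\label{def:tradeoff}
A real function $f$ on distributions of test results is a \emph{min-tradeoff function} if
\[
 f(\nu_X)\leqslant H(A|BE)_\nu\qquad\text{for all $i$ and all }\nu\in\Sigma_i\ .
\]
\end{definition}

This is the single-round bound that one proves when analysing independent and identically distributed attacks with an untrusted witness. It makes no reference to parallel strategies.

\begin{theorem}\label{thm:main}
Let $\rho$ be generated as above, with outputs $A_i$ in an alphabet of size $d_A\geqslant2$. Let $f$ be an affine min-tradeoff function whose values lie in an interval of length $\Delta>0$. Let $\eps\in(0,1)$, and let $\Omega$ be an event on $A_1^nB_1^nY_1^n$ that implies $f(\freq{X_1^n})\geqslant h$. If $L=\log\frac2{\eps^2\rho[\Omega]}$ is at most $n$, then
\begin{equation}\label{eq:main}
 H_{\min}^\eps(A_1^n|B_1^nE)_{\rho_{|\Omega}}\geqslant nh-c\sqrt{nL}
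\end{equation}
holds with $c=\sqrt{\ln2}\,\Delta+5\log(1+2d_A)$.
\end{theorem}

The constant does not depend on the dimensions of $R_i$, $W$ and $E$, or on the numbers of inputs and answers. The proof also allows $\Omega$ to depend on a classical part of $E$, such as the seed of a hash function. We derive the theorem from a bound on weighted moments.

\begin{proposition}\label{prop:moment}
Let $\lambda\in[0,\frac12)$, let $\kappa$ and $\beta$ be given by~\eqref{eq:exponents}, let $w_1,\dots,w_n$ be positive weights, and put $v_i=\sup_{\nu\in\Sigma_i}\Gamma_\lambda(\nu,w_i)$. Let $T(a_1^n,b_1^n)$ be positive definite operators on $E$ with $\sum_{a_1^n}T(a_1^n,b_1^n)\leqslant\id$ for all $b_1^n$. Then
\begin{equation}\label{eq:moment}
 \sum_{a_1^n,b_1^n,y_1^n}\tr\bigl[\rho_{E,a_1^nb_1^ny_1^n}\,T(a_1^n,b_1^n)^\beta\bigr]\prod_{i=1}^nw_i(a_i,b_i,y_i)^\kappa\ \leqslant\ \prod_{i=1}^nv_i^\kappa\ ,
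\end{equation}
where $\rho_{E,a_1^nb_1^ny_1^n}$ is the unnormalised state of $E$ for the given classical values.
\end{proposition}

\begin{proof}
For a history $u=(a_1^i,b_1^i)$ of length $i\in\{0,\dots,n\}$, let
\[
 \rho^u_{R_iWE}=\pi_1(b_1)\cdots\pi_i(b_i)\;\bigl(\cM_i^{a_i|b_i}\circ\dots\circ\cM_1^{a_1|b_1}\bigr)(\rho^0)\ .
\]
With $\mathbb E$ denoting the average over the later inputs $b_{i+1}^n$, define
\[
 S(u)=\mathbb E\sum_{y_1^n}P_{y_1^n|z_1^n}\prod_{j\leqslant i}w_j(a_j,b_j,y_j)\qquad\text{and}\qquad T(u)=\mathbb E\sum_{a_{i+1}^n}T(a_1^n,b_1^n)\ .
\]
Both operators are positive definite. Summing over all histories of length $i$, we set
\[
 \Phi_i=\sum_u\tr\bigl[\rho^u\,\bigl(\id_{R_i}\otimes S(u)^\kappa\otimes T(u)^\beta\bigr)\bigr]\ .
\]
By~\eqref{eq:jensen}, the left hand side of~\eqref{eq:moment} is at most $\Phi_n$. For the empty history we have $S=\id$ and $T\leqslant\id$, so $\Phi_0\leqslant1$. It thus suffices to prove $\Phi_i\leqslant v_i^\kappa\,\Phi_{i-1}$.

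Fix a history $u$ of length $i-1$. Put $T_{ab}=T(u,a,b)$ and, averaging over $b_{i+1}^n$,
\[
 S_{zy}=\mathbb E\sum_{y_1^n:\,y_i=y}P_{y_1^n|z_1^{i-1}\,z\,z_{i+1}^n}\prod_{j<i}w_j(a_j,b_j,y_j)\ .
\]
The sum $\sum_yS_{zy}$ is positive definite because the weights are positive. In the notation of Theorem~\ref{thm:chain}, with $w=w_i$ and $\pi=\pi_i$, we have $\hat S_{ab}=S(u,a,b)$, $S=S(u)$ and $T=T(u)$. Moreover,
\[
 \tr_{R_i}\,\rho^{(u,a,b)}=\pi_i(b)\,\tr_{R_{i-1}}\bigl[F_{a|b}\,\rho^u\bigr]\ .
\]
Taking the trace of~\eqref{eq:chain} against $\rho^u$ and summing over $u$ gives $\Phi_i\leqslant v_i^\kappa\,\Phi_{i-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ell=\log(1+2d_A)>2$ and
\[
 V=\sqrt{\ln2}\,\Delta+4\ell\ ,\qquad\theta=\frac{4\ell}V\ ,\qquad\lambda=\frac2V\sqrt{\frac Ln}\ .
\]
Since $L\leqslant n$, we have $2\lambda/\theta\leqslant1/\ell<\frac12$. The order $\alpha$ in Lemma~\ref{lem:split} therefore satisfies $\alpha-1\leqslant4\lambda/\theta$. We choose the weights $w_i(a,b,y)=2^{2\lambda f(\delta_x)}$, where $x=t_i(a,b,y)$.

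Let $\nu\in\Sigma_i$. The random variable $f(\delta_X)$ has mean $f(\nu_X)$ and lies in an interval of length $\Delta$. Hoeffding's lemma gives $\log\mathbb E_\nu[2^{rf(\delta_X)}]\leqslant rf(\nu_X)+r^2\Delta^2(\ln2)/8$ for all real $r$. We use this with $r=2\lambda/(1-\theta)$. Together with Lemma~\ref{lem:split} and~\eqref{eq:cont}, it yields
\[
 \log\Gamma_\lambda(\nu,w_i)\leqslant2\lambda\bigl(f(\nu_X)-H(A|BE)_\nu\bigr)+\frac{\lambda^2\Delta^2\ln2}{2(1-\theta)}+\frac{8\lambda^2\ell^2}\theta\ .
\]
The first term is not positive, by Definition~\ref{def:tradeoff}. The other two add up to $\lambda^2V^2/2$. As $\kappa\lambda=\beta/2$, we obtain $v_i^\kappa\leqslant2^{\beta\lambda V^2/4}$.

Because $f$ is affine, $\prod_iw_i^\kappa=2^{\beta nf(\freq{x_1^n})}$, which is at least $2^{\beta nh}$ on $\Omega$. We keep only the terms of~\eqref{eq:moment} that belong to $\Omega$ and get
\[
 \rho[\Omega]\;2^{\beta nh}\;\tr\bigl[\rho_{|\Omega}\,T^\beta\bigr]\leqslant2^{\beta n\lambda V^2/4}
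\]
for $T=\sum\proj{a_1^n,b_1^n}\otimes T(a_1^n,b_1^n)$. By continuity, this extends to positive semidefinite $T$. Lemma~\ref{lem:smooth} thus applies with $k=nh-n\lambda V^2/4-\frac1\beta\log\frac1{\rho[\Omega]}$. Using $\frac1\beta=1+\frac1\lambda$, we conclude that
\begin{align*}
 H_{\min}^\eps(A_1^n|B_1^nE)_{\rho_{|\Omega}}&\geqslant nh-\frac{n\lambda V^2}4-\frac L\lambda-\log\frac1{\rho[\Omega]}\\
 &=nh-V\sqrt{nL}-\log\frac1{\rho[\Omega]}\ .
\end{align*}
Finally, $\log\frac1{\rho[\Omega]}\leqslant L\leqslant\sqrt{nL}$ and $V+1\leqslant c$.
\end{proof}

\section{Limits}\label{sec:limits}

\subsection{Necessity of the larger second order term}

The exponent $\kappa\approx\frac12$ in Proposition~\ref{prop:moment} might look like a loss caused by the proof. The following classical example shows that it is not. As in Feige's example for parallel repetition~\cite{Feige}, a single lucky coincidence is made to win two rounds.

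\begin{theorem}\label{thm:const}
Fix $\eps\in(0,1)$. Suppose that Theorem~\ref{thm:main} holds for this $\eps$ with $c=c_1\Delta+c_2$, where $c_1$ is a constant and $c_2$ depends only on the sizes of the alphabets. Then $c_1\geqslant\sqrt{\ln2}$.
\end{theorem}

\begin{proof}
Let $\Delta>2$. The input $B=(U,Z,C)$ consists of three independent bits, where $U$ and $Z$ are uniform and $\Pr[C=1]=\frac12+\frac1\Delta$. The witness sees $Z$ and answers with a bit. The memory of the source has four basis states, labelled $\bot,0,1,\ast$. In each round, the source measures it in this basis and proceeds according to the outcome $M$:
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$M$ & \emph{Output $A$} & \emph{New memory} & \emph{The round is won if}\\
\hline
$\bot$ & $\bot$ & $U$ & $Y=U$\\
$0$ or $1$ & $M$ & $\bot$ & $A=Z$\\
$\ast$ & $\ast_0$ or $\ast_1$, by a fair coin & $\ast$ & $C=1$\\
\hline
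\end{tabular}
\end{center}
We set $X=1$ if the round is won and $X=0$ otherwise. This is a function of $A$, $B$ and $Y$, and none of the alphabets depends on $\Delta$.

In any single-round state $\nu$, the outcome $M$ is independent of $B$, and the pair $(M,Y)$ is independent of $U$. Hence
\[
 \nu_X(1)=\frac12+\frac{\Pr[M=\ast]}\Delta\qquad\text{and}\qquad H(A|BE)_\nu\geqslant H(A|MBE)_\nu=\Pr[M=\ast]\ .
\]
So $f(q)=\Delta\,(q(1)-\frac12)$ is a min-tradeoff function whose values span an interval of length $\Delta$. It is tight whenever $E$ holds a copy of $M$.

Now let $n$ be even, let $E$ be trivial, and start the memory in $\bot$. The witness answers $Y_{2j-1}=Z_{2j}$ and $Y_{2j}=0$. Since $A_{2j}=U_{2j-1}$, rounds $2j-1$ and $2j$ are both won if $U_{2j-1}=Z_{2j}$, and both lost otherwise. The number of wins is therefore twice the number of heads in $n/2$ fair coin tosses.

For $\delta\in(0,\frac12)$, let $\Omega$ be the event that at least $(\frac12+\delta)n$ rounds are won, so that we may take $h=\Delta\delta$. The standard estimate for binomial tails gives
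\[
 L=\frac n2D_\delta+o(n)\ ,\qquad\text{where }D_\delta=1-\Hsh\bigl(\tfrac12+\delta\bigr)=\frac{2\delta^2}{\ln2}+O(\delta^4)\ .
\]
In particular, $L\leqslant n$ for large $n$. On the other hand, $A_1^n$ is a function of $B_1^n$. By~\eqref{eq:support}, the left hand side of~\eqref{eq:main} is bounded independently of $n$. Dividing by $n$ and letting $n\to\infty$ gives $\Delta\delta\leqslant(c_1\Delta+c_2)\sqrt{D_\delta/2}$. The claim follows by letting $\delta\to0$ and then $\Delta\to\infty$.
\end{proof}

With the same source and the same initial memory, a sequential witness wins each round with probability exactly $\frac12$, whatever happened before. It therefore achieves $\rho[\Omega]=2^{-nD_\delta+o(n)}$, with twice the exponent of the parallel witness. Seeing just one input ahead is thus enough to cause the full loss.

\subsection{Necessity of the restriction to the outputs of the source}

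If the witness is sequential, it can be merged with the source. Then~\cite[Theorem~4.4]{DFR} bounds the smooth min-entropy of $A_1^nY_1^n$ in terms of the single-round entropy $H(AY|BE)$. For a parallel witness, this fails already to first order.

\begin{theorem}\label{thm:answers}
For every $\xi\in(0,1)$ there are a source that performs fixed qubit measurements, a test, and an affine function $f$, the same in all rounds and for all $n$, such that
\begin{enumerate}
\item $f(\nu_X)\leqslant H(AY|BE)_\nu$ for all single-round states $\nu$;
\item for each $n$ there are an initial state, a parallel witness and an event $\Omega$ that implies $f(\freq{X_1^n})\geqslant1-\xi$, with $\rho[\Omega]\to1$ as $n\to\infty$ and, for large $n$ and all $\eps\in(0,1)$,
\[
 H_{\min}^\eps(A_1^nY_1^n|B_1^nE)_{\rho_{|\Omega}}\leqslant\xi n+\log\frac1{1-\eps^2}\ .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
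Choose $\mu\in(0,\frac14)$ with $4\mu+2\Hsh(2\mu)\leqslant\xi$. The input $B$ takes the values $0,1,2,3$ with probabilities $1-3\mu,\mu,\mu,\mu$. The source has one qubit $Q$ for each round. It outputs $A=0$ if $B=0$, measures $Q$ in the computational basis if $B\in\{1,2\}$, and measures $Q$ in the diagonal basis if $B=3$. The witness sees $Z=0$ if $B=1$ and $Z=1$ otherwise, and answers with a bit. The test result is $X=(A,B,Y)$.

In the \emph{reference strategy}, the devices share $\ket\psi=\sqrt{1-\mu}\ket{00}+\sqrt\mu\ket{11}$. The witness measures in the computational basis if $Z=0$ and in the diagonal basis if $Z=1$. In the latter case, the answer $y$ leaves $Q$ in the state $\ket{\varphi_y}=\sqrt{1-\mu}\ket0+(-1)^y\sqrt\mu\ket1$. Let $q^*$ be the resulting distribution of $X$.

We first construct $f$. Consider a sequence of single-round states, of arbitrary dimensions, with $\nu_X\to q^*$. Put $\omega^{zy}_{QE}=\tr_W[P_{y|z}\,\omega_{QWE}]$, so that $\sum_y\omega^{zy}_{QE}=\omega_{QE}$ for both values of $z$. The statistics for $B=1$ show that $\tr[(\id-\proj y)\,\omega^{0y}_Q]\to0$. The real symmetric matrix $\id-\proj{\varphi_y}$ is a linear combination of the projectors of the two bases. The statistics for $B\in\{2,3\}$ therefore show that $\tr[(\id-\proj{\varphi_y})\,\omega^{1y}_Q]\to0$. By the gentle measurement lemma, in trace norm,
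\[
 \sum_y\proj y\otimes\omega_E^{0y}+o(1)=\omega_{QE}=\sum_y\proj{\varphi_y}\otimes\omega_E^{1y}+o(1)\ .
\]
Comparing the off-diagonal blocks $\bra0\cdot\ket1$ gives $\sqrt{\mu(1-\mu)}\,\|\omega_E^{10}-\omega_E^{11}\|_1\to0$. Given $B=0$, the answer $Y$ is thus asymptotically uniform and independent of $E$. The conditional entropy is continuous, uniformly in the dimension of $E$~\cite{AF}, and the other inputs contribute non-negative entropy. It follows that
\begin{equation}\label{eq:liminf}
 \liminf H(AY|BE)_\nu\geqslant1-3\mu\ .
\end{equation}

The set $\mathcal C$ of pairs $(\nu_X,r)$ with $r\geqslant H(AY|BE)_\nu$ is convex, because strategies can be mixed using a flag that is copied to $W$ and $E$. By~\eqref{eq:liminf}, the point $(q^*,1-4\mu)$ lies outside the closure of $\mathcal C$, so a hyperplane separates them strictly. As $(q^*,r)\in\mathcal C$ for all large $r$, this hyperplane is the graph of an affine function $f$, and $\mathcal C$ lies above it. This proves the first property, with $f(q^*)>1-4\mu$.

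We now construct the parallel strategy. Project $\ket\psi^{\otimes n}$ onto the strings of Hamming weight at most $2\mu n$ and normalise. This changes the state by $o(1)$ in trace norm. The witness's part is now supported on a subspace of dimension $d\leqslant2^{n\Hsh(2\mu)}$. For a fixed $z_1^n$, compress the $n$-fold reference measurement to this subspace, and let $\tilde P_j$ be its non-zero elements. Consider the polytope
\[
 \Bigl\{(g_j)_j:\ g_j\geqslant0\ ,\ \textstyle\sum_jg_j\tilde P_j=\id\Bigr\}\ .
\]
It is bounded and is cut out of the non-negative orthant by $d^2$ real linear equations. Each vertex therefore has at most $d^2$ non-zero coordinates. The point $(1,\dots,1)$ is a convex combination of vertices, so the measurement is a mixture of POVMs with at most $d^2$ outcomes each.

For every $z_1^n$, draw one of these POVMs in advance, with the weights of the mixture, and store all the choices in both $W$ and $E$. On input $z_1^n$, the witness applies the chosen POVM. The distribution of $X_1^n$ is then within $o(1)$ of $(q^*)^{\otimes n}$ in total variation. Let $\Omega$ be the event that $f(\freq{X_1^n})\geqslant1-4\mu$ and that at most $4\mu n$ inputs are non-zero. By the law of large numbers, $\rho[\Omega]\to1$. On $\Omega$, and given $B_1^nE$, the string $A_1^nY_1^n$ takes at most $2^{4\mu n}d^2\leqslant2^{\xi n}$ values. The claim now follows from~\eqref{eq:support}.
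\end{proof}

\section{Applications}\label{sec:app}

Theorem~\ref{thm:main} lets existing single-round bounds be reused with a parallel witness. We illustrate this for key distribution, and then record what the case $\lambda=0$ says about games.

\subsection{Sample application: Security of quantum key distribution}

Consider the device-independent protocol of~\cite{ARV}. Each round is a test with probability $\gamma$, in which case Alice and Bob play the CHSH game with uniform inputs. Otherwise, they use the inputs $0$ and $2$, respectively. Each device sees only its own input, and $B_i$ consists of both. For $\frac34\leqslant\omega\leqslant\frac{2+\sqrt2}4$, let
\[
 g(\omega)=1-\Hsh\Bigl(\tfrac12+\tfrac12\sqrt{16\omega(\omega-1)+3}\Bigr)\ ,
\]
and let $g(\omega)=0$ for $\omega<\frac34$. This function is convex and non-decreasing. A single round that wins the CHSH game with probability $\omega$ satisfies $H(A|BE)\geqslant g(\omega)$~\cite{PAB,ARV}.

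\begin{corollary}
Suppose that the devices are finite-dimensional and do not communicate, and that Alice's device is sequential. Bob's device may be parallel. Let $\frac34<\omega_0<\frac{2+\sqrt2}4$, and let $\Omega$ imply that at least $\gamma\omega_0n$ test rounds are won. If $L\leqslant n$, Alice's outputs satisfy
\[
 H_{\min}^\eps(A_1^n|B_1^nE)_{\rho_{|\Omega}}\geqslant n\,g(\omega_0)-\Bigl(\sqrt{\ln2}\;\frac{g'(\omega_0)}\gamma+5\log5\Bigr)\sqrt{nL}\ .
\]
\end{corollary}

\begin{proof}
Let $X_i=1$ if round $i$ is a test and is won, and $X_i=0$ otherwise. Apply Theorem~\ref{thm:main} to the tangent $f(q)=g(\omega_0)+g'(\omega_0)\bigl(q(1)/\gamma-\omega_0\bigr)$.
\end{proof}

Bob can evaluate the test himself after error correction, so his answers need not be published. If error correction costs $\vartheta_{\mathrm{EC}}$ bits per round, privacy amplification as in~\cite[Section~5.1]{DFR} yields every key rate below $g(\omega_0)-\vartheta_{\mathrm{EC}}$. This is the asymptotic rate obtained for two sequential devices.

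The one-sided device-independent case is that of a source with known measurements. For BB84, let $B=Z$ be a uniform choice of basis and $X=A\oplus Y$. The uncertainty relation of~\cite{BCCRR} gives $H(A|BE)_\nu\geqslant1-\Hsh(\nu_X(1))$, and the tangent at the error rate $e$ recovers the rate $1-2\Hsh(e)$ of~\cite{BT}. The same argument applies to any other measurements of Alice and any other test, provided that the key is extracted from Alice's outputs and that the only announcements before error correction are the inputs.

\subsection{Sample application: Games with one sequential player}

\begin{corollary}\label{cor:games}
Two players with finite-dimensional entanglement play $n$ nonlocal games with independent questions, each of entangled value at most $\omega\in(0,1)$. The first player answers each question before seeing the next, while the second sees all his questions at once. Then, for $\omega<r\leqslant1$, they win at least $rn$ games with probability at most $2^{-nD(r\|\omega)/2}$, where $D$ is the binary relative entropy. In particular, they win all games with probability at most $\omega^{n/2}$. The factor $\frac12$ in the exponent cannot be increased.
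\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:moment} with $\lambda=0$, so that $\kappa=\frac12$ and $\beta=0$. Give weight $2^s$ to a win and weight $1$ to a loss, where $s>0$. Then $v_i\leqslant1-\omega+\omega2^s$. By Markov's inequality, the probability is at most $\bigl(2^{-sr}(1-\omega+\omega2^s)\bigr)^{n/2}$. The infimum over $s$ is the stated bound.

For optimality, let the questions be independent uniform bits. In odd rounds, the second player must output the question of the first, and in even rounds the first must output the question of the second. Both games have entangled value $\frac12$. The strategy in the proof of Theorem~\ref{thm:const} wins all rounds with probability $2^{-n/2}$ when $n$ is even.
\end{proof}

When both players are parallel, the probability still decays exponentially~\cite{OpenAI}, but no bound $\omega^{cn}$ with a universal constant $c>0$ holds~\cite{KR}.

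\section{Conclusions}\label{sec:concl}

For classical outputs and fresh inputs, entropy accumulation needs a time order only on the device whose entropy is counted. Dropping the order on the witness leaves the first order term intact, and costs a factor of $\sqrt2$ in the statistical part of the second order term. The entropy of a parallel device, in contrast, need not accumulate at its single-round rate.

Several questions remain. Theorem~\ref{thm:const} concerns the universal constant, and particular tests such as the CHSH game may allow a smaller one. We have not optimised the coefficient of $\log(1+2d_A)$. Finally, the theorem of~\cite{DFR} covers quantum outputs and arbitrary side information subject to Markov conditions. We have not treated a parallel witness in that generality.

\end{document}
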